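\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sq}{\textup{(S$_q$)}}

\title{A necessary and sufficient condition for the delay-robust spectral ISS small-gain theorem for positive boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

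\begin{document}
\maketitle

\begin{abstract}
We consider positive boundary control systems on Banach lattices and ask when a spectral condition on the steady-state gain guarantees exponential input-to-state stability (ISS). For $1\le q<\infty$ we introduce an open-loop estimate on a single passage through the boundary. For an exponentially stable open loop with a positive input operator, we prove that this estimate holds if and only if every positive coupling with bounded discrete delays that satisfies the spectral small-gain condition yields exponential $L^q$-ISS. The estimate follows from the inverse resolvent estimate assumed by El Gantouh, Zheng, Zhu and Li, and their ISS criterion is recovered without its regularity hypothesis. It also follows from $L^q$-admissibility of the control and observation operators when the boundary space is an $L^q$-space. For the boundary space $\ell^\gamma$ with finite $\gamma\neq q$, we show that such admissibility does not suffice, however small the gain. Finally, we apply the results to infinite kinetic networks with delays in $\ell^\gamma(L^q)$.
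\end{abstract}

\section{Introduction}

A flow on a network is described by one evolution equation per edge and by transmission conditions at the junctions. Disturbances often enter through these conditions, and input-to-state stability (ISS) \cite{Sontag} measures their effect on the state. Small-gain theorems deduce ISS of the network from properties of its parts. They are available for finite networks \cite{DRW} and for infinite ones \cite{KMSNZ,MKG}, but they presuppose that the interconnection is well-posed. When the parts are coupled through their boundaries, well-posedness is itself a large part of the problem.

An abstract model for this situation is
\begin{equation}\label{sys}
\dot z(t)=\tilde Az(t),\qquad Gz(t)=Pz(t)+Ku(t),\qquad z(0)=z_0,
\end{equation}
where $G$ and $P$ are unbounded operators from the state space $X$ to a boundary space $Y$. Let $A=\tilde A|_{\ker G}$ and let $D_\lambda$ be the Dirichlet operator of $(\tilde A,G)$, so that $PD_0$ is the steady-state gain of the loop. For positive systems, El Gantouh, Zheng, Zhu and Li \cite[Thms.~3.1 and 3.2]{EZZL} showed, building on \cite{ELLC}, that \eqref{sys} is exponentially ISS exactly when $s(A)<0$ and $r(PD_0)<1$. They assume that $r(PD_\lambda)<1$ for some $\lambda$, that $PD_\lambda\to0$ weakly as $\lambda\to\infty$, and that Arendt's inverse estimate \cite{Arendt} holds:
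\begin{equation}\label{inverse}
\|R(\lambda_0,A)x\|\ge c\|x\|\quad(x\in X_+)\qquad\text{for some }\lambda_0>s(A),\ c>0.
\end{equation}
This estimate is restrictive. For instance, it fails for transport along a bounded edge; see Remark~\ref{rem:source}.

Several related results are known. Barbieri and Engel \cite{BE}, extending the Desch--Voigt theorem \cite{Voigt}, obtain generation from a spectral condition in three settings: $Y$ is an AM-space and the observation operator is bounded; $Y$ is an AL-space and the control operator is bounded; or $Y$ is finite-dimensional. In \cite{EZZ}, well-posedness is derived under hypotheses that include boundedness of $\lambda D_\lambda$, which excludes reflexive state spaces. El Gantouh and Mahinzaeim \cite{EM} treat positive regular well-posed systems with zero feedthrough by the feedback theory of Weiss \cite{WeissF}. Their Theorem~3.1 imposes a spectral condition on the time-domain input/output map, and their Proposition~3.2 reduces it to a condition on the transfer function when the spaces are Hilbert lattices.

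The difficulty is that $r(PD_0)$ concerns constant signals only, whereas stability depends on how time-dependent signals are amplified over many turns of the loop. We use the fact that, in a positive system, any number of turns can be approximated by one positive coupling with discrete delays, whose total gain is the corresponding power of the steady-state gain. It is therefore enough to control a single passage, uniformly over such couplings. In concrete cases this control comes from a lattice-valued Young inequality. The idea behind that inequality is taken from the work of Weis \cite{Weis95,Weis98} and Montgomery-Smith \cite{MS} on positive semigroups on $L^q$.

For positive systems on Banach lattices and $1\le q<\infty$, the contributions are as follows.
\begin{itemize}
\item[(i)] We prove the spectral small-gain theorem, with the exact growth bound and an explicit ISS estimate, under an open-loop condition \Sq. For an exponentially stable open loop and $K\ge0$, this condition is also necessary for the theorem to hold for all delayed couplings. When it fails, there are delayed couplings of arbitrarily small gain that destroy well-posedness.
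\item[(ii)] We verify \Sq\ under \eqref{inverse}, under admissibility in lattice norms, and under ordinary $L^q$-admissibility when $Y$ is an $L^q$-space. Nothing is assumed about the input/output map or about regularity.
\item[(iii)] We show that for $Y=\ell^\gamma$, $1\le\gamma<\infty$, ordinary $L^q$-admissibility suffices if and only if $\gamma=q$.
\end{itemize}

Section~\ref{sec:prelim} collects background material. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:app} treats kinetic networks, and Appendix~\ref{app} contains two auxiliary lemmas.

\medskip\noindent\textbf{Notation.} Spaces are real and nonzero, and are complexified for spectral purposes. We write $E_+$ for the positive cone of a Banach lattice $E$ and $\cL_+(E)$ for the positive operators on $E$. The spectral radius, spectral bound and uniform growth bound are $r(\cdot)$, $s(\cdot)$ and $\omega_0(\cdot)$. The Laplace transform of $f$ is $\hat f$, and $q'$ is the exponent conjugate to $q$. Measure spaces are $\sigma$-finite.

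\section{Preliminaries}\label{sec:prelim}

\subsection{Positive semigroups and Laplace transforms}

Positive linear maps between Banach lattices are bounded, and $0\le S_1\le S_2$ implies $\|S_1\|\le\|S_2\|$ and $r(S_1)\le r(S_2)$. If $A$ generates a positive $C_0$-semigroup, then $R(\lambda,A)\ge0$ for $\lambda>s(A)$.

A smooth vector- or operator-valued function $g$ on a half-line is \emph{completely monotone} if $(-1)^ng^{(n)}\ge0$ for all $n\ge0$. Sums and products preserve this property. So do smooth pointwise limits, as one sees from finite differences.

For a real-analytic $g:(\omega,\infty)\to X$ put
\[
\|g\|_\omega:=\sup_{n\ge0,\ \lambda>\omega}\frac{(\lambda-\omega)^{n+1}}{n!}\|g^{(n)}(\lambda)\|.
\]
Let $\cC$ be the class of functions that agree near $+\infty$ with $\hat f$ for some exponentially bounded $f\in C(\R_+;X)$ with $f(0)=0$. This class is invariant under multiplication by $1/\lambda$ and by $e^{-\lambda\theta}$, $\theta\ge0$. We need three classical facts.
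\begin{itemize}
\item[(W1)] Let $f$ be continuous and exponentially bounded, with $\hat f=g$ near $+\infty$. Then $\|g\|_\omega=\sup_{t\ge0}e^{-\omega t}\|f(t)\|$. If $\hat f$ is completely monotone near $+\infty$, then $f\ge0$.
\item[(W2)] If $\|g\|_\omega<\infty$, then $g(\lambda)/(\lambda-\omega)$ belongs to $\cC$.
\item[(W3)] If $g_n\to g$ pointwise on $(\omega,\infty)$, then $\|g\|_\omega\le\sup_n\|g_n\|_\omega$.
\end{itemize}
They follow, respectively, from the Post--Widder formula \cite[Thm.~1.7.7]{ABHN}, from Arendt's vector-valued form of Widder's theorem \cite[Thm.~2.4.1]{ABHN}, and from Vitali's theorem. By (W1), $\cC_\omega:=\{g\in\cC:\|g\|_\omega<\infty\}$ is a Banach space.

\subsection{Positive boundary control systems}

Let $X,Y$ be Banach lattices, $U$ a Banach space and $Z$ a subspace of $X$. Let $\tilde A:Z\to X$ and $G,P:Z\to Y$ be linear, and let $K\in\cL(U,Y)$. The following hypotheses are in force throughout.
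\begin{itemize}
\item[\textbf{(H1)}] $A:=\tilde A|_{\ker G}$ generates a positive $C_0$-semigroup $T$ on $X$.
\item[\textbf{(H2)}] $G$ is onto, and $D_\lambda:=(G|_{\ker(\lambda-\tilde A)})^{-1}$ is positive for all large real $\lambda$.
\item[\textbf{(H3)}] $Pz\ge0$ for all $z\in Z\cap X_+$.
\end{itemize}
The map $D_\lambda$ exists for $\lambda\in\rho(A)$ because $Z=D(A)\oplus\ker(\lambda-\tilde A)$; see \cite{Greiner}. Put
\[
R_\lambda:=R(\lambda,A),\qquad C_\lambda:=PR_\lambda,\qquad H_\lambda:=PD_\lambda .
\]
For $\lambda,\mu\in\rho(A)$ we have
\begin{equation}\label{resid}
\begin{gathered}
D_\lambda=D_\mu+(\mu-\lambda)R_\lambda D_\mu,\qquad H_\lambda=H_\mu+(\mu-\lambda)C_\lambda D_\mu,\\
C_\lambda=C_\mu+(\mu-\lambda)C_\lambda R_\mu=C_\mu+(\mu-\lambda)C_\mu R_\lambda .
\end{gathered}
\end{equation}
Hence these operators are bounded and holomorphic for $\operatorname{Re}\lambda>s(A)$, and positive for $\lambda>s(A)$. Their derivatives are $D_\lambda'=-R_\lambda D_\lambda$, $H_\lambda'=-C_\lambda D_\lambda$ and $C_\lambda'=-C_\lambda R_\lambda$. Thus $R_\lambda,D_\lambda,C_\lambda,H_\lambda$ are completely monotone on $(s(A),\infty)$.

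The subscript $-1$ denotes extension to the extrapolation space. Let $B:=(\lambda-A_{-1})D_\lambda$, which does not depend on $\lambda$, and let
\[
\Phi_tv:=\int_0^tT_{-1}(t-s)Bv(s)\,ds .
\]
For $v\in C^1([0,t];Y)$, integration by parts gives
\begin{equation}\label{parts}
\Phi_tv=D_\lambda v(t)-T(t)D_\lambda v(0)+\int_0^tT(t-s)D_\lambda(\lambda v-v')(s)\,ds .
\end{equation}
Consequently $t\mapsto\Phi_tv$ is continuous in $X$ for every piecewise $C^1$ function $v$, with jumps allowed. For such $v$,
\begin{equation}\label{RPhi}
R_\lambda\Phi_tv=\int_0^tT(t-s)D_\lambda v(s)\,ds .
\end{equation}
Multiplying by $\lambda$ and letting $\lambda\to\infty$ shows that $v\ge0$ implies $\Phi_tv\ge0$. If $v$ is exponentially bounded, the Laplace transform of $t\mapsto\Phi_tv$ is $D_\lambda\hat v(\lambda)$.

As usual, for $1\le q<\infty$, we call $B$ \emph{$L^q$-admissible} if $\|\Phi_1v\|\le b\|v\|_{L^q(0,1;Y)}$ for some $b$ and all piecewise $C^1$ functions $v$. We call $P$ \emph{$L^q$-admissible} if $\|PT(\cdot)x\|_{L^q(0,1;Y)}\le c\|x\|$ for some $c$ and all $x\in D(A)$.

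\section{Problem statement and main results}\label{sec:main}

We embed \eqref{sys} in a family of systems in which the transmitted signal is redistributed and delayed. A \emph{coupling} is a sequence $(S_k,\theta_k)_{k\ge1}$ such that $S_k\in\cL_+(Y)$, the series $\sum_kS_k$ converges in operator norm, and the delays $\theta_k\ge0$ are bounded. Its symbol is $S(\lambda):=\sum_ke^{-\lambda\theta_k}S_k$, and $S(0)$ is its total gain. The associated system is
\begin{equation}\label{dsys}
\dot z(t)=\tilde Az(t),\qquad Gz(t)=\sum_{k:\,\theta_k\le t}S_k\,(Pz+Ku)(t-\theta_k),\qquad z(0)=z_0 .
\end{equation}
System \eqref{sys} corresponds to $S(\lambda)\equiv I$.

\begin{definition}\label{def:sol}
Let $p\in[1,\infty]$, $z_0\in X$ and $u\in L^p(\R_+;U)$. A \emph{solution} of \eqref{dsys} is an exponentially bounded $z\in C(\R_+;X)$ such that, for all large real $\lambda$,
\begin{equation}\label{lap}
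\hat z(\lambda)\in Z,\qquad(\lambda-\tilde A)\hat z(\lambda)=z_0,\qquad G\hat z(\lambda)=S(\lambda)\big(P\hat z(\lambda)+K\hat u(\lambda)\big).
\end{equation}
The system is \emph{exponentially $L^p$-ISS} if there are $M,a,\varrho>0$ such that all data $(z_0,u)$ have a unique solution and
\[
\|z(t)\|\le Me^{-at}\|z_0\|+\varrho\|u\|_{L^p(\R_+;U)},\qquad t\ge0 .
\]
\end{definition}

For \eqref{sys}, Theorem~\ref{thm:sg} identifies these solutions with the mild solutions used in \cite{EZZL,JNPS}. \emph{Our question is: for which open loops does $r(S(0)PD_0)<1$ imply exponential ISS of \eqref{dsys}?}

Call $(x,u)$ \emph{regular data} if $x\in D(A^2)$ and $u$ is a compactly supported $U$-valued step function. The open loop then emits the piecewise $C^1$ signal
\[
w_{x,u}(t):=PT(t)x+Ku(t),\qquad\hat w_{x,u}(\lambda)=C_\lambda x+K\hat u(\lambda).
\]
For $1\le q<\infty$, our \emph{single-passage condition} reads as follows.
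\begin{itemize}
\item[\textbf{(S$_q$)}] There is $m>0$ such that, for all regular data $(x,u)$ and all finite families $t_k\in[0,1]$, $S_k\in\cL_+(Y)$,
\begin{equation}\label{single}
\Big\|\sum_k\Phi_{t_k}S_kw_{x,u}\Big\|\le m\Big\|\sum_kS_k\Big\|\big(\|x\|+\|u\|_{L^q(0,1;U)}\big).
\end{equation}
\end{itemize}
This condition involves only the open loop on the unit time interval, and $m$ need not be small. For $\omega>\omega_0(T)$ we put
\[
\sigma_\omega:=\sum_{i\ge0}e^{-\omega i/2}\|T(i/2)\|,\qquad m_\omega:=2me^{|\omega|}\sigma_\omega^2 .
\]
We also put $\cA:=\tilde A|_{\ker(G-P)}$ and, when $r(H_\lambda)<1$, $\cD_\lambda:=D_\lambda(I-H_\lambda)^{-1}$.

The first result is the small-gain theorem for \eqref{sys}.

\begin{theorem}\label{thm:sg}
Let $1\le q<\infty$ and $p\in[q,\infty]$. Assume \textup{(H1)--(H3)}, \Sq, and $r(PD_{\lambda_1})<1$ for some $\lambda_1>s(A)$.
\begin{itemize}
\item[(i)] $\cA$ generates a positive $C_0$-semigroup $\cT$, and for real $\omega$,
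\begin{equation}\label{growth}
\omega>\omega_0(\cT)\iff\omega>\omega_0(T)\ \text{ and }\ r(PD_\omega)<1 .
\end{equation}
\item[(ii)] Let $\cB:=(\lambda-\cA_{-1})\cD_\lambda K$ for large $\lambda$. For $z_0\in X$ and $u\in L^p_{loc}(\R_+;U)$, the mild solution
\begin{equation}\label{mild}
z(t)=\cT(t)z_0+\int_0^t\cT_{-1}(t-s)\cB u(s)\,ds
\end{equation}
lies in $C(\R_+;X)$ and satisfies $\|z(\tau)\|\le c_\tau(\|z_0\|+\|u\|_{L^p(0,\tau;U)})$ for each $\tau>0$. If $u\in L^p(\R_+;U)$, it is the unique solution of \eqref{sys}.
\item[(iii)] System \eqref{sys} is exponentially $L^p$-ISS if and only if
\begin{equation}\label{sgc}
\omega_0(T)<0\qquad\text{and}\qquad r(PD_0)<1 .
\end{equation}
In this case, for every $a\in(0,-\omega_0(\cT))$ and $t\ge0$,
\begin{equation}\label{iss}
\|z(t)\|\le\|T(t)z_0\|+m_{-a}\big\|(I-PD_{-a})^{-1}\big\|\Big(e^{-at}\|z_0\|+\frac{\|u\|_{L^p(\R_+;U)}}{1-e^{-a/2}}\Big).
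\end{equation}
\end{itemize}
\end{theorem}

The second result shows that \Sq\ is exactly what a small-gain theorem needs in order to tolerate delays.

\begin{theorem}\label{thm:char}
Assume \textup{(H1)--(H3)} and $\omega_0(T)<0$, and let $1\le q<\infty$. Consider the following statements.
\begin{itemize}
\item[(i)] Condition \Sq\ holds.
\item[(ii)] For every coupling with $r(S(0)PD_0)<1$, system \eqref{dsys} is exponentially $L^p$-ISS for all $p\in[q,\infty]$.
\item[(iii)] There is $\varepsilon>0$ such that, for every coupling with delays in $[0,1]$ and $\|S(0)\|<\varepsilon$, all data $(z_0,u)\in X\times L^q(\R_+;U)$ have a solution with $\|z(1)\|\le C(\|z_0\|+\|u\|_{L^q})$. Here $C$ may depend on the coupling.
\end{itemize}
Then \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}. If $U$ is a Banach lattice and $K\ge0$, the three statements are equivalent.
\end{theorem}

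Only the case $p=q$ of (ii) is used to obtain (iii). We do not claim that \Sq\ is necessary for the stability of one fixed coupling.

To verify \Sq, we integrate in time before taking the norm of $Y$. For a piecewise continuous $v:[0,1]\to Y$ let
\[
[v]_q:=\sup\Big\{\Big\|\bigvee_{i=1}^n\Big|\int_0^1g_i(t)v(t)\,dt\Big|\,\Big\|_Y:\ n\ge1,\ g_i\in L^\infty(0,1),\ \|g_i\|_{L^{q'}}\le1\Big\}\in[0,\infty].
\]
This is a version of $\|(\int_0^1|v|^q\,dt)^{1/q}\|_Y$ that makes sense in every Banach lattice; compare \cite[Sect.~1.d]{LT} and Lemma~\ref{lem:mixed}.

\begin{theorem}\label{thm:crit}
Assume \textup{(H1)--(H3)} and let $1\le q<\infty$. Each of the following conditions implies \Sq.
\begin{itemize}
\item[(a)] There are $b,c>0$ such that $\|\Phi_1v\|\le b[v]_q$ for all piecewise $C^1$ functions $v$, and $[w_{x,u}]_q\le c(\|x\|+\|u\|_{L^q(0,1;U)})$ for all regular data. In this case one can take $m=bc$.
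\item[(b)] $Y=L^q(\Omega)$, and $B$ and $P$ are $L^q$-admissible.
\item[(c)] $q=1$ and the inverse estimate \eqref{inverse} holds.
\item[(d)] $q=1$, $Y=L^1(\Omega)$ and $\limsup_{\lambda\to\infty}\|\lambda D_\lambda\|<\infty$.
\end{itemize}
In \textup{(b)--(d)}, the operator $K\in\cL(U,Y)$ is arbitrary.
\end{theorem}

\begin{remark}\label{rem:source}
By \cite[Thm.~2.5]{Arendt}, a densely defined resolvent positive operator satisfying \eqref{inverse} generates a positive semigroup with $\omega_0(T)=s(A)$. Theorems~\ref{thm:sg} and \ref{thm:crit}(c) therefore give the well-posedness and the ISS criterion of \cite[Thms.~3.1 and 3.2]{EZZL} for all $p\in[1,\infty]$, without the weak convergence $PD_\lambda\to0$. The estimate \eqref{iss} does not require $\|PD_0\|<1$. In \cite{EZZL}, \eqref{inverse} is written with one constant for all $\lambda\ge\lambda_0$. Since $\|R_\lambda\|\to0$, we read it at a single point.

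Iterating \eqref{inverse} gives $r(R_{\lambda_0})\ge c$, and hence $s(A)>-\infty$. Thus \eqref{inverse} never holds for a nilpotent semigroup.
\end{remark}

For $L^1$ boundary spaces we obtain a characterization with no admissibility hypothesis.

\begin{corollary}\label{cor:L1}
Assume \textup{(H1)--(H3)} and $r(PD_{\lambda_1})<1$ for some $\lambda_1>s(A)$. Let $U=Y=L^1(\Omega)$ and $K=I$. Then \eqref{sys} is exponentially $L^1$-ISS if and only if \eqref{sgc} holds and $\limsup_{\lambda\to\infty}\|\lambda D_\lambda\|<\infty$.
\end{corollary}

The last result shows that the two exponents in Theorem~\ref{thm:crit}(b) must agree.

\begin{theorem}\label{thm:sharp}
Let $q,\gamma\in[1,\infty)$ with $q\ne\gamma$, and let $0<\alpha<1$. There is a system satisfying \textup{(H1)--(H3)}, with $U=Y=\ell^\gamma$ and $K=I$, such that $T$ is nilpotent, $B$ and $P$ are $L^q$-admissible,
\[
PD_0=\alpha I,\qquad\|PD_\lambda\|\le\alpha e^{-\lambda}\quad(\lambda\ge0),
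\]
and the unforced solutions of \eqref{sys} obey no bound $\sup_{t\ge0}\|z(t)\|\le C\|z_0\|$. In particular, \eqref{sys} is not exponentially $L^p$-ISS for any $p$.
\end{theorem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:sg}}

In this subsection we assume \Sq\ and fix $\omega>\omega_0(T)$. We first remove the restriction $t_k\le1$.

\begin{lemma}\label{lem:global}
Let $(x,u)$ be regular data with $u$ supported in $[0,\frac12]$. For all finite families $t_k\ge0$, $S_k\in\cL_+(Y)$,
\[
\Big\|\sum_ke^{-\omega t_k}\Phi_{t_k}S_kw_{x,u}\Big\|\le m_\omega\Big\|\sum_kS_k\Big\|\big(\|x\|+\|u\|_{L^q}\big).
\]
\end{lemma}

\begin{proof}
For each $t\ge0$ we can write, almost everywhere,
\[
\mathbf 1_{[0,t]}=\sum_{i,j\ge0}\epsilon_{ij}(t)\,\mathbf 1_{[j/2,\;t-i/2]},
\]
where $\epsilon_{ij}(t)\in\{0,\pm1\}$ vanishes unless $0\le t-\frac{i+j}2\le1$. For $t\le1$ take only $\epsilon_{00}=1$. For $t=\frac n2+\tau>1$ with $0\le\tau<\frac12$, add the intervals $[\frac j2,\frac{j+1}2+\tau]$, $0\le j<n$, and subtract their overlaps $[\frac j2,\frac j2+\tau]$, $1\le j<n$.

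Put $w^j:=w_{x,u}(\cdot+j/2)$. Then
\[
\sum_ke^{-\omega t_k}\Phi_{t_k}S_kw_{x,u}=\sum_{i,j\ge0}T(i/2)\sum_k\epsilon_{ij}(t_k)\,\Phi_{t_k-(i+j)/2}\big(e^{-\omega t_k}S_kw^j\big).
\]
For $j\ge1$, the signal $w^j$ belongs to the regular data $(T(j/2)x,0)$. Moreover, $e^{-\omega t_k}\le e^{|\omega|}e^{-\omega(i+j)/2}$ whenever $\epsilon_{ij}(t_k)\ne0$. For fixed $i,j$, apply \eqref{single} separately to the indices $k$ of each sign. Summing over $i,j$ gives the bound
\[
2me^{|\omega|}\sigma_\omega\Big\|\sum_kS_k\Big\|\big(\sigma_\omega\|x\|+\|u\|_{L^q}\big),
\]
and $\sigma_\omega\ge1$.
\end{proof}

A \emph{word} is a function $W(\lambda)=S_1H_\lambda S_2\cdots H_\lambda S_n$ with $n\ge1$ and $S_i\in\cL_+(Y)$. Let $\cN$ be the set of finite sums of functions $e^{-\lambda\theta}W(\lambda)$, where $\theta\ge0$ and $W$ is a word. Every $N\in\cN$ is holomorphic for $\operatorname{Re}\lambda>s(A)$ and completely monotone. The point of the next lemma is that its constant does not depend on the length of the words.

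\begin{lemma}\label{lem:key}
Let $N\in\cN$, $x\in X$ and $u\in L^q(0,\frac12;U)$. Then $g(\lambda):=D_\lambda N(\lambda)(C_\lambda x+K\hat u(\lambda))$ belongs to $\cC_\omega$, and
\begin{equation}\label{key}
\|g\|_\omega\le m_\omega\|N(\omega)\|\big(\|x\|+\|u\|_{L^q}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the estimate for regular data.} For $\mu>0$ put $N_j:=(-\mu)^jN^{(j)}(\omega+\mu)/j!\ge0$. The Taylor series of $N$ at $\omega+\mu$ has radius of convergence greater than $\mu$. Hence
\[
\sum_{j\ge0}\zeta^jN_j=N\big(\omega+\mu(1-\zeta)\big)\quad(0\le\zeta\le1),\qquad\text{and in particular}\quad\sum_{j\ge0}N_j=N(\omega).
\]
Consider the continuous function
\[
f_\mu(t):=\sum_{0\le j\le\mu t}e^{\omega j/\mu}\,\Phi_{t-j/\mu}N_jw_{x,u}.
\]
By Lemma~\ref{lem:global} with $t_j=t-j/\mu$, the quantity $e^{-\omega t}\|f_\mu(t)\|$ is at most the right-hand side of \eqref{key}. The same bound holds for each partial sum, so we may take Laplace transforms termwise. For $\lambda>\omega$ this gives
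\[
\hat f_\mu(\lambda)=D_\lambda\,N\big(\omega+\mu(1-e^{-(\lambda-\omega)/\mu})\big)\,\hat w_{x,u}(\lambda)\longrightarrow g(\lambda)\qquad(\mu\to\infty).
\]
Now \eqref{key} follows from (W1) and (W3).

\emph{Step 2: continuity.} We claim that every word $W$ satisfies
\begin{align}
(\lambda-\omega)^{-1}D_\lambda W(\lambda)y&\in\cC\qquad(y\in Y),\label{c1}\\
D_\lambda W(\lambda)C_\lambda x&\in\cC_\omega\qquad(x\in X).\label{c2}
\end{align}
For $W=S_1$, the function in \eqref{c1} is the transform of $(e^{\omega t}-T(t))D_\omega S_1y$, by \eqref{resid}.

Suppose that \eqref{c1} holds for $W$. If $x=R_\omega x_1$ with $x_1\in D(A^2)$, then \eqref{resid} gives
\[
D_\lambda W(\lambda)C_\lambda x=\frac{D_\lambda W(\lambda)C_\omega x_1}{\lambda-\omega}-\frac{D_\lambda W(\lambda)C_\lambda x_1}{\lambda-\omega}.
\]
The first term lies in $\cC$ by \eqref{c1}, and the second by Step~1 and (W2). Such vectors $x$ are dense in $X$, so Step~1 and the completeness of $\cC_\omega$ yield \eqref{c2} for $W$.

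Finally, for $S\in\cL_+(Y)$, \eqref{resid} gives
\[
\frac{D_\lambda W(\lambda)H_\lambda Sy}{\lambda-\omega}=\frac{D_\lambda W(\lambda)H_\omega Sy}{\lambda-\omega}-D_\lambda W(\lambda)C_\lambda D_\omega Sy .
\]
Thus \eqref{c1} and \eqref{c2} for $W$ imply \eqref{c1} for the word $W(\lambda)H_\lambda S$. The claim follows by induction.

\emph{Step 3.} If $u$ is a step function, then $\hat u(\lambda)$ is a finite sum of terms $\lambda^{-1}e^{-\lambda\theta}u_0$. Since $\cC$ is invariant under multiplication by $e^{-\lambda\theta}$ and $(\lambda-\omega)/\lambda$, Steps~1 and 2 give $g\in\cC_\omega$ for regular data. The general case follows from \eqref{key} by density.
\end{proof}

We can now sum the perturbation series, which is of Dyson--Phillips type.

\begin{lemma}\label{lem:solve}
Let a coupling satisfy $r(S(\omega)H_\omega)<1$, and put $N(\lambda):=(I-S(\lambda)H_\lambda)^{-1}S(\lambda)$ for $\lambda\ge\omega$. For $p\in[q,\infty]$, $z_0\in X$ and $u\in L^p(\R_+;U)$, system \eqref{dsys} has a unique solution, and
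\begin{equation}\label{general}
\|z(t)\|\le\|T(t)z_0\|+m_\omega\|N(\omega)\|\Big(e^{\omega t}\|z_0\|+\sum_{0\le j\le2t}e^{\omega(t-j/2)}\|u\|_{L^q(\frac j2,\frac{j+1}2;U)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\ge\omega$ we have $0\le S(\lambda)H_\lambda\le S(\omega)H_\omega$, so $N(\lambda)$ is well defined. The first two conditions in \eqref{lap} say that $\hat z=R_\lambda z_0+D_\lambda G\hat z$. Inserting this into the third shows that \eqref{lap} is equivalent to
\begin{equation}\label{formula}
\hat z(\lambda)=R_\lambda z_0+D_\lambda N(\lambda)\big(C_\lambda z_0+K\hat u(\lambda)\big).
\end{equation}
This proves uniqueness. For existence, put
\begin{equation}\label{trunc}
S^{[l]}(\lambda):=\sum_{k\le l}e^{-\lambda\theta_k}S_k,\qquad N^{[l]}(\lambda):=\sum_{n=0}^l\big(S^{[l]}(\lambda)H_\lambda\big)^nS^{[l]}(\lambda).
\end{equation}
Both $N^{[l]}$ and the differences $N^{[l']}-N^{[l]}$, $l'>l$, belong to $\cN$. The $n$th summand has norm at most $\|(S(\omega)H_\omega)^nS(\omega)\|$, which is summable in $n$. Hence $N^{[l]}(\lambda)\to N(\lambda)$ in norm for each $\lambda\ge\omega$.

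Suppose first that $u$ is supported in $[0,\frac12]$. By Lemma~\ref{lem:key}, the functions $D_\lambda N^{[l]}(\lambda)(C_\lambda z_0+K\hat u(\lambda))$ form a Cauchy sequence in $\cC_\omega$. The last term of \eqref{formula} is therefore the transform of a continuous function $f_{z_0,u}$ with
\[
f_{z_0,u}(0)=0,\qquad\|f_{z_0,u}(t)\|\le m_\omega\|N(\omega)\|e^{\omega t}\big(\|z_0\|+\|u\|_{L^q}\big).
\]
For general $u$, put $u_j:=u(\cdot+j/2)\mathbf 1_{[0,1/2]}$ and
\[
z(t):=T(t)z_0+f_{z_0,0}(t)+\sum_{0\le j\le2t}f_{0,u_j}(t-j/2).
\]
This function is continuous and satisfies \eqref{general}. Since $\|u_j\|_{L^q}\le\|u\|_{L^p}$, it is exponentially bounded. Termwise transformation gives \eqref{formula} for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sg}]
Take $S(\lambda)\equiv I$, and let $J:=\{\omega>\omega_0(T):r(H_\omega)<1\}$. This set contains all large $\omega$. It is open, because the spectral radius is upper semicontinuous.

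(i) Let $\omega\in J$. The computation leading to \eqref{formula} shows that every $\lambda\ge\omega$ lies in $\rho(\cA)$, with
\[
R(\lambda,\cA)=R_\lambda+\cD_\lambda C_\lambda\ge R_\lambda\ge0 .
\]
By Lemma~\ref{lem:solve}, the unforced solutions define a strongly continuous family $\cT(t)\in\cL(X)$ of order $O(e^{\omega t})$ whose Laplace transform is $R(\lambda,\cA)$. Such a family is the $C_0$-semigroup generated by $\cA$ \cite[Thm.~3.1.7]{ABHN}. Euler's formula gives $0\le T(t)\le\cT(t)$. Since $J$ is open, $J\subset(\omega_0(\cT),\infty)$.

For the converse inclusion we adapt an argument of Voigt \cite{Voigt}. Let $\omega>\omega_0(\cT)$. Then $\omega>\omega_0(T)$ by domination. Take $\mu\in J$ with $\mu>\omega$ and put
\[
E:=\big(I+(\mu-\omega)R(\omega,\cA)\big)\cD_\mu\ge0 .
\]
The operator $E$ maps $Y$ into $Z$, with $(\omega-\tilde A)E=0$ and $(G-P)E=I$. Hence $Q:=GE=I+PE$ is positive, $E=D_\omega Q$, and $Q=I+H_\omega Q$. Iterating gives $\sum_{k<n}H_\omega^k\le Q$ for all $n$, and squaring gives $nH_\omega^{n-1}\le Q^2$. Thus $\|H_\omega^{n-1}\|<1$ for large $n$, so $\omega\in J$. This proves \eqref{growth}.

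(ii) Since $\cD_\lambda$ is the Dirichlet operator of $(\tilde A,G-P)$, the operator $\cB$ does not depend on $\lambda$. For $u\in L^p(\R_+;U)$, the transform of \eqref{mild} in the extrapolation space of $\cA$ is $R(\lambda,\cA)z_0+\cD_\lambda K\hat u(\lambda)$. This equals \eqref{formula}, so \eqref{mild} is the solution from Lemma~\ref{lem:solve}. As \eqref{mild} is causal, the remaining assertions follow by truncating $u$ and using \eqref{general}.

(iii) Exponential ISS implies $\omega_0(\cT)<0$, which is equivalent to \eqref{sgc} by \eqref{growth}. Conversely, if $0<a<-\omega_0(\cT)$, then $-a\in J$, and \eqref{general} with $\omega=-a$ gives \eqref{iss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}

We first reduce \eqref{single} to positive initial states.

\begin{lemma}\label{lem:pos}
If \eqref{single} holds for $u=0$ and all $x\in D(A^2)\cap X_+$, then it holds, with another constant, for $u=0$ and all $x\in D(A^2)$.
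\end{lemma}

\begin{proof}
Let $x\in D(A^2)$. The vectors $(\lambda R_\lambda)^2x^\pm$ are positive, lie in $D(A^2)$, and have norm at most $M\|x\|$ for large $\lambda$, where $M$ depends only on $T$. Their difference tends to $x$ in the graph norm of $A^2$. By \eqref{parts}, the left-hand side of \eqref{single} is continuous for that norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(i)$\Rightarrow$(ii). By upper semicontinuity of the spectral radius, there is $\omega\in(\omega_0(T),0)$ with $r(S(\omega)H_\omega)<1$. Apply Lemma~\ref{lem:solve}.

(ii)$\Rightarrow$(iii). Choose $\varepsilon$ with $\varepsilon\|H_0\|<1$.

(iii)$\Rightarrow$(i) for $K\ge0$. We may assume $\varepsilon\|H_0\|<1$. Suppose that \Sq\ fails. By Lemma~\ref{lem:pos} and the decomposition $u=u^+-u^-$, it fails for positive data. Hence, for each $n\ge1$, there are positive regular data $(x_n,u_n)$ with $u_n$ supported in $[0,1]$, and a finite family $S_{n,k}\in\cL_+(Y)$, $t_{n,k}\in[0,1]$, such that
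\[
\|x_n\|+\|u_n\|_{L^q}=1,\qquad\Big\|\sum_kS_{n,k}\Big\|=2^{-n-1}\varepsilon,\qquad\Big\|\sum_k\Phi_{t_{n,k}}S_{n,k}w_{x_n,u_n}\Big\|\ge n .
\]
Put $\theta_{n,k}:=1-t_{n,k}$. Listed block by block, the pairs $(S_{n,k},\theta_{n,k})$ form a single coupling with $\|S(0)\|\le\varepsilon/2$. Let $z_n$ be its solution for the data $(x_n,u_n)$, as provided by (iii). Let
\[
f_n(t):=\sum_{k:\,\theta_{n,k}\le t}\Phi_{t-\theta_{n,k}}S_{n,k}w_{x_n,u_n}.
\]
This function is positive, continuous and exponentially bounded.

Formula \eqref{formula} and the convergence of \eqref{trunc} do not use \Sq. Therefore, for large $\lambda$,
\[
\hat z_n(\lambda)-\hat f_n(\lambda)=R_\lambda x_n+\lim_{l\to\infty}D_\lambda\Big(N^{[l]}(\lambda)-\sum_ke^{-\lambda\theta_{n,k}}S_{n,k}\Big)\hat w_{x_n,u_n}(\lambda).
\]
For large $l$ the expression in parentheses belongs to $\cN$, and $w_{x_n,u_n}\ge0$. Thus $\hat z_n-\hat f_n$ is completely monotone, and (W1) gives $z_n\ge f_n\ge0$. It follows that $\|z_n(1)\|\ge\|f_n(1)\|\ge n$ for every $n$, which contradicts (iii).
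\end{proof}

\subsection{Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor:L1}}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Fix a finite family $(S_k,t_k)$, and put $S:=\sum_kS_k$ and $\theta_k:=1-t_k$. For a piecewise $C^1$ signal $w$,
\begin{equation}\label{conv}
\sum_k\Phi_{t_k}S_kw=\Phi_1v,\qquad v(t):=\sum_{k:\,\theta_k\le t}S_kw(t-\theta_k).
\end{equation}

(a) Let $g_1,\dots,g_n$ be test functions as in the definition of $[\,\cdot\,]_q$. Then so are $g_{ik}:=g_i(\cdot+\theta_k)\mathbf 1_{(0,t_k)}$. With $y:=\bigvee_{i,k}|\int_0^1g_{ik}w|$ we obtain
\[
\Big|\int_0^1g_iv\Big|=\Big|\sum_kS_k\int_0^1g_{ik}w\Big|\le Sy\qquad(1\le i\le n).
\]
Hence $[v]_q\le\|S\|[w]_q$, and \eqref{single} holds with $m=bc$.

(b) By Lemma~\ref{lem:mixed} with a one-point index set, $[v]_q=\|v\|_{L^q(0,1;Y)}$. So (a) applies.

(c), (d) We first show that in both cases there is $b>0$ with
\begin{equation}\label{L1pos}
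\|\Phi_1v\|\le b\Big\|\int_0^1v\Big\|\qquad\text{for all piecewise $C^1$ functions }v\ge0 .
\end{equation}
By \eqref{parts}, $(e^{\lambda t}-T(t))D_\lambda y=\Phi_t(e^{\lambda\cdot}y)\ge0$ for $y\ge0$ and $\lambda>s(A)$. In case (c), this and \eqref{RPhi} give $0\le R_{\lambda_0}\Phi_1v\le e^{|\lambda_0|}D_{\lambda_0}\int_0^1v$, and \eqref{inverse} yields \eqref{L1pos}. In case (d), multiply \eqref{RPhi} by $\lambda$ and let $\lambda\to\infty$. This gives $\|\Phi_1v\|\le b\int_0^1\|v\|$, which is \eqref{L1pos} because the norm is additive on $Y_+$.

For $w\ge0$, \eqref{conv} and \eqref{L1pos} imply
\[
\Big\|\sum_k\Phi_{t_k}S_kw\Big\|\le b\|S\|\Big\|\int_0^1w\Big\| .
\]
Taking $w=(Ku)^\pm$ proves \eqref{single} for $x=0$. For $x\in D(A^2)\cap X_+$ and a fixed $\lambda>\max\{0,\omega_0(T)\}$,
\[
0\le\int_0^1PT(t)x\,dt=P\int_0^1T(t)x\,dt\le e^{\lambda}C_\lambda x .
\]
Together with Lemma~\ref{lem:pos}, this proves \eqref{single} for $u=0$. Adding the two estimates completes the proof.
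\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L1}]
By Theorems~\ref{thm:sg} and \ref{thm:crit}(d), it suffices to show that $L^1$-ISS implies the bound on $\lambda D_\lambda$. Fix $\lambda>\max\{0,\lambda_1\}$, and take $z_0=0$ and $u(t)=e^{-\lambda t}y$ with $y\ge0$. The solution satisfies $\|z(t)\|\le\varrho\|y\|/\lambda$. As in the proof of Theorem~\ref{thm:char}, \eqref{formula} and (W1) give $0\le\Phi_tu\le z(t)$. The transform of $\Phi_tu$ at $\lambda$ is $D_\lambda y/(2\lambda)$. Hence $\|\lambda D_\lambda y\|\le2\varrho\|y\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Choose an integer $L\ge2$ such that $\beta:=\alpha e^{-1}L^{|1/q-1/\gamma|}>1$. Let $\cJ$, $\nu$, $\nu_j$ and $F$ be as in Lemma~\ref{lem:meas}. Put $Y=\ell^\gamma(\cJ)$, $X=L^q(-2,0;Y)$, $Z=W^{1,q}(-2,0;Y)$, and
\[
\tilde Af=f',\qquad Gf=f(0),\qquad(Pf)_j=\alpha\int_{[1,2]}f_j(-\theta)\,\nu_j(d\theta).
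\]
Then $T$ is the nilpotent left shift, $(D_\lambda y)(\theta)=e^{\lambda\theta}y$, and $\|\Phi_1v\|=\|v\|_{L^q(0,1;Y)}$. Moreover,
\[
|Pf|\le\alpha L\int_{[1,2]}|f(-\theta)|\,\nu(d\theta).
\]
So $P$ maps $Z$ into $Y$, and it is $L^q$-admissible by Minkowski's inequality. For the same reason, $F$ has norm at most $L$ on $L^q(\R;Y)$. Since the $\nu_j$ are probability measures on $[1,2]$, we have $PD_0=\alpha I$ and $\|PD_\lambda\|\le\alpha e^{-\lambda}$ for $\lambda\ge0$.

Fix $n\ge1$ and let $g$ be the periodic function from Lemma~\ref{lem:meas}. Put
\[
f:=g\mathbf 1_{[-1,0)},\qquad v:=\sum_{k\ge0}\alpha^kF^kf,\qquad z(t):=v(t+\cdot)|_{(-2,0)} .
\]
The function $F^kf$ is positive and supported in $[k-1,2k]$. Thus the sum is locally finite, $v=f$ on $(-\infty,0)$, and $v=\alpha Fv$ on $(0,\infty)$. The function $z$ is continuous and exponentially bounded in $X$. Its transform $\hat z(\lambda)(\theta)=\int_\theta^\infty e^{-\lambda(t-\theta)}v(t)\,dt$ lies in $Z$ and satisfies $(\lambda-\tilde A)\hat z=f$ and $G\hat z=P\hat z$. So $z$ is the unforced solution with $z_0=f$.

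Since $g=\sum_{i\in\Z}f(\cdot-i)$ and $0\le\alpha^nF^nf\le v$, Lemma~\ref{lem:meas} gives
\[
\tfrac12\beta^n\|f\|_X\le\|\alpha^nF^ng\|_{L^q(0,1;Y)}\le\sum_{i=n}^{2n}\|\alpha^nF^nf\|_{L^q(i-1,i;Y)}\le(n+1)\sup_{t\ge0}\|z(t)\| .
\]
As $\beta^n/(n+1)\to\infty$, the theorem follows. \qed

\begin{remark}
In this example, every undelayed coupling $S(\lambda)\equiv S$ has the property in Theorem~\ref{thm:char}(iii), because $v=S(\alpha Fv+u)$ can be solved successively on unit intervals. Statement (ii) fails nevertheless. Hence the delays cannot be omitted from (iii).
\end{remark}

\section{Application: kinetic networks in mixed norms}\label{sec:app}

We consider networks of the type studied in \cite[Sect.~5]{EZZL}. Let $q,\gamma\in[1,\infty)$, let $\cJ$ be countable, and let $0<v_{\min}<v_{\max}<\infty$ and $0<\bar r<\infty$. Put $V:=L^q(v_{\min},v_{\max})$ and $Y_0:=\ell^\gamma(\cJ;V)$. The densities $z_j(t,x,v)$, $0<x<l_j$, satisfy
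\begin{equation}\label{net}
\begin{cases}
\partial_tz_j=-v\,\partial_xz_j-a_j(x,v)z_j,\qquad j\in\cJ,\\[1mm]
\big(z_j(t,0,\cdot)\big)_{j}=M\Big(\displaystyle\int_{[-\bar r,0]}d\eta_j(\theta)\,z_j(t+\theta,l_j,\cdot)\Big)_{j}+K_0u(t).
\end{cases}
\end{equation}
The operator $M$ describes routing, and the measures $\eta_j$ describe delayed scattering.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] $\bar l:=\sup_jl_j<\infty$ and $\bar a:=\sup_j\|a_j\|_\infty<\infty$.
\item[(ii)] $M\in\cL_+(Y_0)$, and the $\eta_j$ are $\cL_+(V)$-valued measures whose total variations are at most $\bar\eta<\infty$.
\item[(iii)] $K_0\in\cL(U,Y_0)$. If $\gamma<q$, then in addition $K_0u=(K_ju)_j$ with $(\|K_j\|)_j\in\ell^\gamma$.
\end{itemize}
\end{assumption}

The state consists of the densities $f_j\in L^q(0,l_j;V)$ and the outflow histories $\varphi_j\in L^q(-\bar r,0;V)$. Let $X$ be the $\ell^\gamma$-sum of all these spaces, and let $Y$ be the $\ell^\gamma$-sum of two copies of $Y_0$. On
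\[
Z:=\{(f,\varphi)\in X:(\partial_xf,\partial_\theta\varphi)\in X,\ f(0)\in Y_0\}
\]
define
\begin{gather*}
\tilde A(f,\varphi):=\big((-v\partial_xf_j-a_jf_j)_j,\ \partial_\theta\varphi\big),\qquad G(f,\varphi):=(f(0),\varphi(0)),\\
P(f,\varphi):=\Big(M\Big(\int d\eta_j\,\varphi_j\Big)_j,\ (f_j(l_j))_j\Big).
\end{gather*}
With $Ku:=(K_0u,0)$, system \eqref{net} takes the form \eqref{sys}. Its gain operator on $Y_0$ is $\Lambda_\lambda:=M\Theta_\lambda E_\lambda$, where
\[
\Theta_\lambda:=\operatorname{diag}\Big(\int_{[-\bar r,0]}e^{\lambda\theta}d\eta_j(\theta)\Big),\qquad E_\lambda:=\operatorname{diag}\Big(\exp\Big(-\int_0^{l_j}\frac{\lambda+a_j(x,v)}v\,dx\Big)\Big).
\]

\begin{theorem}\label{thm:net}
Let Assumption~\ref{ass} hold and let $p\in[q,\infty]$. If $r(\Lambda_0)<1$, then \eqref{net} is well-posed and exponentially $L^p$-ISS on $X$. The converse holds provided that $r(\Lambda_\lambda)<1$ for some real $\lambda$, which is automatic when $\inf_jl_j>0$.
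\end{theorem}

\begin{proof}
We have $\|f_j(l_j)\|_V\le\|f_j(0)\|_V+\bar l^{1/q'}\|\partial_xf_j\|_{L^q}$, and $W^{1,q}(-\bar r,0;V)$ embeds in the continuous functions. Hence $G$ and $P$ map $Z$ into $Y$. The operator $P$ is positive, and constant functions show that $G$ is onto. The operator $A$ generates the direct sum of the transport and shift semigroups with zero inflow, which is positive and nilpotent. Moreover,
\[
D_\lambda(g,h)=\Big(\big(e^{-\int_0^x(\lambda+a_j(y,v))\,dy/v}\,g_j\big)_j,\ e^{\lambda\theta}h\Big),\qquad H_\lambda(g,h)=(M\Theta_\lambda h,\ E_\lambda g).
\]
Thus (H1)--(H3) hold, and squaring $H_\lambda$ gives $r(H_\lambda)^2=r(\Lambda_\lambda)$.

Let $b_0:=\exp(\bar a\bar l/v_{\min})$. Integration along characteristics gives the following bounds for the open loop.
\begin{itemize}
\item An inflow $g_j$ produces at time $1$ a density of modulus at most $b_0|g_j(1-x/v,v)|\mathbf 1_{\{x<v\}}$. Its norm is at most $b_0v_{\max}^{1/q}\|g_j\|_{L^q(0,1;V)}$.
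\item An inflow $h_j$ produces the history $h_j(1+\theta)\mathbf 1_{\{\theta>-1\}}$, of norm at most $\|h_j\|_{L^q(0,1;V)}$.
\item An initial density $f_j$ produces an outflow of modulus at most $b_0|f_j(l_j-vt,v)|\mathbf 1_{\{vt<l_j\}}$. Its norm in $L^q(0,1;V)$ is at most $b_0v_{\min}^{-1/q}\|f_j\|$.
\item An initial history $\varphi_j$, extended by zero, produces the signal $\int d\eta_j(\theta)\varphi_j(t+\theta)$. Its norm in $L^q(0,1;V)$ is at most $\bar\eta\|\varphi_j\|$.
\end{itemize}
Positivity of $M$ gives $[Mw]_q\le\|M\|[w]_q$. By Lemma~\ref{lem:mixed} we also have $[K_0u]_q\le c\|u\|_{L^q(0,1;U)}$. This follows from Minkowski's inequality when $\gamma\ge q$, and from Assumption~\ref{ass}(iii) otherwise.

Taking $\ell^\gamma$-norms of the four bounds and using Lemma~\ref{lem:mixed}, we obtain condition (a) of Theorem~\ref{thm:crit}. Theorem~\ref{thm:sg} now applies, with $s(A)=\omega_0(T)=-\infty$. Finally, if $\inf_jl_j>0$, then $\|E_\lambda\|\to0$ as $\lambda\to\infty$, while $\|\Theta_\lambda\|\le\bar\eta$ for $\lambda\ge0$.
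\end{proof}

\begin{remark}
A criterion of this form is stated for $q=\gamma=1$ and $\inf_jl_j>0$ in \cite[Thm.~5.1]{EZZL}. The proof there relies on the inverse estimate asserted in \cite[Lem.~A.1]{EZZL}. By Remark~\ref{rem:source}, that estimate cannot hold, because the open-loop semigroup is nilpotent. The argument above does not use it, and it allows the measures $\eta_j$ to charge $\theta=0$.

The order of the two norms matters. The spectral criterion is valid in $\ell^\gamma(L^q)$ for all finite exponents, whereas the proof of Theorem~\ref{thm:sharp} shows that it can fail in $L^q(\ell^\gamma)$ whenever $\gamma\ne q$.
\end{remark}

\appendix
\section{Technical lemmas}\label{app}

\begin{lemma}\label{lem:mixed}
Let $q,\gamma\in[1,\infty)$ and $Y=\ell^\gamma(\cJ;L^q(\Omega))$. For every piecewise continuous $v:[0,1]\to Y$,
\[
[v]_q=\big\|\big(\|v_j\|_{L^q(0,1;L^q(\Omega))}\big)_j\big\|_{\ell^\gamma}.
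\]
\end{lemma}

\begin{proof}
H\"older's inequality in $t$ and Fubini's theorem give the inequality $\le$. For the converse, let $y_1,\dots,y_n$ be the means of $v$ over $n$ equal subintervals. Test functions that are constant on these intervals produce all vectors $n^{-1/q}\sum_ic_iy_i$ with $\|c\|_{\ell^{q'}}\le1$. Letting $c$ run through a dense sequence and using monotone convergence, we get
\[
[v]_q\ge\Big\|\Big(\frac1n\sum_{i=1}^n|y_i|^q\Big)^{1/q}\Big\|_Y .
\]
The right-hand side is the asserted expression for the step function with values $y_i$. Let $n\to\infty$ and apply Fatou's lemma in $j$.
\end{proof}

\begin{lemma}\label{lem:meas}
Let $q,\gamma\in[1,\infty)$ with $q\ne\gamma$, and let $L\ge2$ be an integer. There are a countably infinite set $\cJ$ and probability measures $\nu$ and $\nu_j\le L\nu$ $(j\in\cJ)$ on $[1,2]$ such that the operator $(Fg)_j:=\nu_j*g_j$ has the following property. For every $n\ge1$ there is a nonzero, positive, $1$-periodic step function $g:\R\to\ell^\gamma(\cJ)$ with
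\[
\|F^ng\|_{L^q(0,1;\ell^\gamma)}\ge\tfrac12\big(e^{-1}L^{|1/q-1/\gamma|}\big)^n\,\|g\|_{L^q(0,1;\ell^\gamma)} .
\]
\end{lemma}

\begin{proof}
Define scales by
\[
\delta_1:=1,\qquad h_n:=2^{-Ln-1}\delta_n,\qquad\delta_{n+1}:=\frac{h_n}{2n}.
\]
Let $\xi_1,\xi_2,\dots$ be independent random variables, with $\xi_n$ uniform on $\{2^kh_n:1\le k\le Ln\}$. Then $\xi_n\le\delta_n/2$, and
\begin{equation}\label{scales}
1+\sum_{i<n}\xi_i\in\delta_n\Z,\qquad0\le\sum_{i>n}\xi_i\le\delta_{n+1}.
\end{equation}
Let $\nu$ be the law of $1+\sum_i\xi_i$, which takes values in $[1,2]$. Let $\cJ$ consist of all pairs $(n,\pi)$, where $n\ge1$ and $\pi\subset\{1,\dots,Ln\}$ has $n$ elements. Let $\nu_{n,\pi}$ be the law of $1+\sum_i\xi_i$ conditioned on the event $\xi_n\in\{2^kh_n:k\in\pi\}$. This event has probability $1/L$, so $\nu_{n,\pi}\le L\nu$.

Fix $n$. There are $d:=\binom{Ln}n\ge L^n$ sets $\pi$. The numbers $s_\pi:=\sum_{k\in\pi}2^kh_n$ are distinct multiples of $2h_n$ in $[0,\delta_n-2h_n]$. In $n$ independent conditioned samples, each $k\in\pi$ occurs exactly once with probability $n!/n^n\ge e^{-n}$. Together with \eqref{scales} and $n\delta_{n+1}=h_n/2$, this gives
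\[
\nu_{n,\pi}^{*n}\big(s_\pi+[0,h_n/2]+\delta_n\Z\big)\ge e^{-n}.
\]
Given real numbers $c_\pi$, let $g_{n,\pi}$ be the indicator of $c_\pi+[0,h_n)+\delta_n\Z$, and let all other components of $g$ vanish. Then $g$ is $1$-periodic, and
\[
(F^ng)_{n,\pi}\ge e^{-n}\qquad\text{on }O_\pi:=c_\pi+s_\pi+[h_n/2,h_n)+\delta_n\Z .
\]
Put $\kappa:=h_n/\delta_n$; the norms below are those of $L^q(0,1;\ell^\gamma)$.

If $q<\gamma$, take $c_\pi=0$. The nonzero components of $g$ coincide and the sets $O_\pi$ are disjoint, so
\[
\|g\|=\kappa^{1/q}d^{1/\gamma},\qquad\|F^ng\|\ge e^{-n}(d\kappa/2)^{1/q}.
\]
If $q>\gamma$, take $c_\pi=-s_\pi$. The components of $g$ have disjoint supports and the sets $O_\pi$ coincide, so
\[
\|g\|=(d\kappa)^{1/q},\qquad\|F^ng\|\ge e^{-n}(\kappa/2)^{1/q}d^{1/\gamma}.
\]
In both cases $\|F^ng\|/\|g\|\ge\frac12e^{-n}d^{|1/q-1/\gamma|}$, and $d\ge L^n$.
\end{proof}

\begin{thebibliography}{99}
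\bibitem{Arendt} W. Arendt, Resolvent positive operators, \emph{Proc. London Math. Soc.} (3) 54 (1987), 321--349.
\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber, F. Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed., Birkh\"auser, 2011.
\bibitem{BE} A. Barbieri, K.-J. Engel, Perturbations of positive semigroups factorized via AM- and AL-spaces, \emph{J. Evol. Equ.} 25 (2025), no.~25; see also \emph{On structured perturbations of positive semigroups}, arXiv:2405.18947, for the finite-dimensional case.
\bibitem{DRW} S. Dashkovskiy, B. S. R\"uffer, F. R. Wirth, An ISS small gain theorem for general networks, \emph{Math. Control Signals Systems} 19 (2007), 93--122.
\bibitem{ELLC} Y. El Gantouh, Y. Liu, J. Lu, J. Cao, Admissibility of control operators for positive semigroups and robustness of input-to-state stability, arXiv:2503.04097.
\bibitem{EM} Y. El Gantouh, M. Mahinzaeim, Exponential stability of abstract boundary-coupled positive systems, arXiv:2606.23549.
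\bibitem{EZZ} Y. El Gantouh, J. Zheng, G. Zhu, Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays, arXiv:2603.12029.
\bibitem{EZZL} Y. El Gantouh, J. Zheng, G. Zhu, D. Li, A spectral-based ISS small-gain theorem for boundary control systems with infinite couplings, arXiv:2604.11031.
\bibitem{Greiner} G. Greiner, Perturbing the boundary conditions of a generator, \emph{Houston J. Math.} 13 (1987), 213--229.
\bibitem{JNPS} B. Jacob, R. Nabiullin, J. R. Partington, F. L. Schwenninger, Infinite-dimensional input-to-state stability and Orlicz spaces, \emph{SIAM J. Control Optim.} 56 (2018), 868--889.
\bibitem{KMSNZ} C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, M. Zamani, A Lyapunov-based small-gain theorem for infinite networks, \emph{IEEE Trans. Automat. Control} 66 (2021), 5830--5844.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, 1979.
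\bibitem{MKG} A. Mironchenko, C. Kawan, J. Gl\"uck, Nonlinear small-gain theorems for input-to-state stability of infinite interconnections, \emph{Math. Control Signals Systems} 33 (2021), 573--615.
\bibitem{MS} S. Montgomery-Smith, Stability and dichotomy of positive semigroups on $L_p$, \emph{Proc. Amer. Math. Soc.} 124 (1996), 2433--2437.
\bibitem{Sontag} E. D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989), 435--443.
\bibitem{Voigt} J. Voigt, On resolvent positive operators and positive $C_0$-semigroups on AL-spaces, \emph{Semigroup Forum} 38 (1989), 263--266.
\bibitem{Weis95} L. Weis, The stability of positive semigroups on $L_p$ spaces, \emph{Proc. Amer. Math. Soc.} 123 (1995), 3089--3094.
\bibitem{Weis98} L. Weis, A short proof for the stability theorem for positive semigroups on $L_p(\mu)$, \emph{Proc. Amer. Math. Soc.} 126 (1998), 3253--3256.
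\bibitem{WeissF} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Systems} 7 (1994), 23--57.
\end{thebibliography}

\end{document}
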